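# Walsh-average regression without symmetry: minimax rates for the conditional pseudo-median

Claude

*Autonomous unpublished manuscript*

**AMS subject classifications:** 62G05, 62G08, 62G20

**Keywords:** Conditional U-statistic; Heteroscedasticity; Minimax lower bound; Pseudo-median; Walsh-average regression

## Abstract

The local Walsh-average regression (LWAR) estimator of Feng et al. (2012) [7] attains the classical nonparametric rate when the errors are symmetric and their scale is continuous. For asymmetric errors its natural target is the conditional pseudo-median. We determine how well any method can estimate this function at an interior point. The covariate is scalar with a Lipschitz density, and all densities satisfy boundedness and positivity conditions. Suppose that the pseudo-median is β-Hölder, the error distribution function is α-Hölder in the covariate in the $L_2$ norm, and the error densities have Sobolev smoothness $s\ge0$. Then the minimax root mean squared error has order

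$$\max\left\{n^{-\beta/(2\beta+1)},\ n^{-2/(2+1/\beta+\kappa)}\right\},\qquad \kappa=\frac{s+1-\alpha}{\alpha(2s+1)}.$$

For known smoothness, this rate is attained by splitting the sign of a Walsh average into frequency bands and using closer pairs at higher frequencies. In the location-scale model with an α-Hölder scale and a regular error density, the second term becomes $n^{-4\alpha/(4\alpha+1)}$. For β = 2, the rate $n^{-2/5}$ is therefore attainable in that model exactly when α ≥ 1/6. Local linear LWAR with deterministic bandwidths can miss it for every α < 1.

## 1. Introduction

A robust smoother is built on a location functional other than the mean, and its behavior under asymmetric errors depends on that functional. Let $\{t_i,y_i\}_{i=1}^n$ be an i.i.d. sample from

$$Y=m(T)+\sigma(T)\varepsilon, \tag{1}$$

where ε is independent of $T$ and has distribution function $G$ and density $g$. We wish to estimate $m(t_0)$ or a derivative $m^{(k)}(t_0)$.

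As an alternative to the local composite quantile method of Kai et al. [11], Feng et al. [7] proposed the LWAR estimator. It minimizes

$$\sum_{i\le j}|e_i+e_j|\,K\Big(\frac{t_i-t_0}{h}\Big)K\Big(\frac{t_j-t_0}{h}\Big), \tag{2}$$

where the $e_i$ are residuals from a polynomial. For symmetric ε and continuous σ, the local linear version converges at rate $n^{-2/5}$, and its efficiency relative to local least squares is at least $0.864^{4/5}$. Feng et al. point out that its bias does not vanish without symmetry.

The obvious remedy is to change the target. The Hodges–Lehmann estimate [9] converges to the *pseudo-median*, the median of $(\varepsilon+\varepsilon')/2$ for independent copies ε and ε′. We therefore replace symmetry in (1) by the assumption that ε has pseudo-median zero. We also study the model

$$Y=m(T)+\varepsilon,\qquad \varepsilon\mid T=t\ \sim\ G_t, \tag{3}$$

in which each $G_t$ has a density $g_t$ and pseudo-median zero. In both models $m$ is the conditional pseudo-median of $Y$.

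One might expect the theory of [7] to carry over. A β-Hölder conditional mean or quantile can be estimated at the classical rate $n^{-\beta/(2\beta+1)}$ without symmetry [3,16]. For the mean, Young et al. [20] even adapt to asymmetric error laws, under smoothness conditions. The pseudo-median, however, is defined through two responses at the same covariate value, and such pairs are never observed. The product weights in (2) are those of conditional U-statistics [4,17], and they mix different error laws.

The closest known results concern variance estimation with a rough mean. Wang et al. [19] treated the fixed design. For random designs, Shen et al. [15] used close pairs to show that an α-Hölder mean adds a term $n^{-4\alpha\beta/(4\alpha\beta+2\alpha+\beta)}$ to the minimax error for a β-Hölder variance, and a term $n^{-4\alpha/(4\alpha+1)}$ for a constant variance. Rates of the same form arise for other quadratic functionals and for treatment effects [12,14]. Their dependence on the design is studied in [1,5,10]. In those problems the rough nuisance is a function of the covariate alone. In (3) it is a whole conditional distribution, which can also oscillate in the response.

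We find the exact minimax rates in both models under the conditions of Section 2.3. In model (3) the exponent depends jointly on the smoothness in the covariate and in the response. Whenever it differs from the classical exponent, it gives a strictly slower rate than the variance-function rate of [15]. To our knowledge this exponent is new, and minimax rates for the conditional pseudo-median have not been obtained before. We also characterize the bounded positive error densities for which local linear LWAR keeps its usual limit under every continuous scale function.

Section 2 gives the estimator and the theorems. Section 3 contains two examples, and Section 4 lists open questions. The proofs are in Appendix A.

## 2. Multiscale Walsh-average regression

### 2.1. The estimation procedure

Let $T$ have density $f$ on $[0,1]$. Fix $t_0\in(0,1)$, $\beta>0$, $0<\alpha\le1$ and $s\ge0$, and put $p=\lceil\beta\rceil-1$. Let $K$ be a symmetric Lipschitz density that is positive on $(-1,1)$ and zero elsewhere. Write

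$$z(u)=(1,u,\dots,u^p)^T,\qquad u_i=(t_i-t_0)/h,\qquad z_i=z(u_i),\qquad e_i=y_i-\theta^Tz_i .$$

The gradient of (2) is a weighted sum of the signs $\operatorname{sgn}(e_i+e_j)$. We decompose the sign function as

$$\operatorname{sgn}(x)=\sum_{l\ge0}S_l(x),\qquad S_l(x)=\frac2\pi\int_{I_l}\frac{\sin\omega x}{\omega}\,d\omega,$$

where $I_0=(0,1]$ and $I_l=(2^{l-1},2^l]$ for $l\ge1$. The partial sums are sine integrals, so they are uniformly bounded.

A high-frequency band is sensitive to the difference between the two error laws, so it needs very close pairs. It also has a small variance, so few pairs suffice. We therefore give each band its own pair bandwidth $\delta_l$ and define

$$\Psi_n(\theta)=\binom n2^{-1}\sum_{i<j}\frac{K(u_i)K(u_j)}{h}\,\frac{z_i+z_j}{2}\sum_{l=0}^J\frac{I(|t_i-t_j|\le\delta_l)}{2\delta_l}\,S_l(e_i+e_j). \tag{4}$$

To specify the bandwidths, put

$$\kappa=\frac{s+1-\alpha}{\alpha(2s+1)},\qquad \alpha^*=\frac{s+1}{1+(2s+1)(2+1/\beta)},$$

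$$r_n=\max\left\{n^{-\beta/(2\beta+1)},\ n^{-2/(2+1/\beta+\kappa)}\right\}.$$

The second term of $r_n$ is the larger one exactly when $\alpha<\alpha^*$. With $r=r_n$ and $\bar\alpha=\min(\alpha,\alpha^*)$, take

$$h=r^{1/\beta},\qquad r^{-1/(2s+1)}\le2^J<2r^{-1/(2s+1)},\qquad \delta_l=2^{3(J-l)/2}(r2^{-J})^{1/(2\bar\alpha)}. \tag{5}$$

### 2.2. Computational algorithm

The function (4) need not be monotone. We find an approximate root by a grid search combined with the median-of-blocks device [13].

Split the sample into $2p+3$ equal blocks, discarding any remainder. Compute (4) on each block, and let $\tilde\Psi(\theta)$ be the coordinatewise median of the results. With $L$ as in Section 2.3, let $\hat\theta$ minimize $\|\tilde\Psi(\theta)\|$ over

$$\{\theta\in r\mathbb Z^{p+1}:\ |\theta_k|\le Lh^k,\ 0\le k\le p\},$$

breaking ties in a fixed order. The estimators are $\hat m^{(k)}(t_0)=k!\,\hat\theta_k/h^k$. The grid has $O(r^{-p-1})$ points, which is polynomial in $n$.

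### 2.3. Asymptotic properties

For a constant $L$, let $\mathcal P$ be the class of laws (3) that satisfy the following conditions.

(C1) $|m^{(k)}|\le L$ for $k\le p$, and $|m^{(p)}(t)-m^{(p)}(t')|\le L|t-t'|^{\beta-p}$.

(C2) $L^{-1}\le f\le L$ and $|f(t)-f(t')|\le L|t-t'|$ on $[0,1]$.

(C3) $\|G_t-G_{t'}\|_2\le L|t-t'|^\alpha$, where $\|\cdot\|_2$ is the norm of $L_2(\mathbb R)$.

(C4) $L^{-1}e^{-x^2}\le g_t(x)\le L$ and $\int|\omega|^{2s}|\hat g_t(\omega)|^2d\omega\le L$, where $\hat g_t$ is the characteristic function.

The lower bound on $g_t$ is only a uniform version of positivity. We write $a_n\asymp b_n$ if $a_n/b_n$ stays between two positive constants for large $n$.

**Theorem 1.** *Suppose that $L$ is sufficiently large. Then, for $0\le k\le p$,*

$$\inf_{\tilde m}\sup_{\mathcal P}\Big[E\{\tilde m-m^{(k)}(t_0)\}^2\Big]^{1/2}\asymp r_n^{\,1-k/\beta},$$

*where the infimum is over all estimators. The estimator of Section 2.2 attains this rate. The lower bound holds even if $T$ is known to be uniform.*

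**Remark 1.** As $s\to\infty$ we have $\kappa\to1/(2\alpha)$, and the exponent tends to that of [15]. For finite $s$ and $\alpha<\alpha^*$ we have $\kappa>1/(2\alpha)$, so the rate is slower. If all bands share the pair bandwidth $\delta_J$, our variance bound gives only the rate with κ replaced by $\kappa+1/(2s+1)$.

In model (1) the error shape is common to all covariate values, and this helps. Let $\mathcal P'$ be the class of laws (1), with ε of pseudo-median zero, that satisfy (C1), (C2) and the following conditions.

(C3′) $L^{-1}\le\sigma\le L$ and $|\sigma(t)-\sigma(t')|\le L|t-t'|^\alpha$.

(C4′) $g$ is absolutely continuous, $g(x)\ge L^{-1}e^{-x^2}$, $\int x^2g\le L$ and $\int(1+|x|)|g'|\le L$.

**Theorem 2.** *Suppose that $L$ is sufficiently large. Then*

$$\inf_{\tilde m}\sup_{\mathcal P'}\Big[E\{\tilde m-m(t_0)\}^2\Big]^{1/2}\asymp\max\left\{n^{-\beta/(2\beta+1)},\ n^{-4\alpha/(4\alpha+1)}\right\}.$$

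*In particular, the classical rate is attainable if and only if $\alpha\ge\beta/(4\beta+4)$. The lower bound holds with $T$ uniform and with smooth, uniformly Lipschitz error densities.*

**Remark 2.** If the errors are symmetric, then $m$ is also the conditional median. Step 1 in the proof of Theorem 2, applied at level 1/2, then gives the classical rate without (C3) or the Hölder condition in (C3′). The second terms in both theorems are thus the cost of dropping symmetry.

### 2.4. Comparison with LWAR

We now take $p=1$ and consider the convex criterion

$$\sum_{i<j}W(u_i,u_j)\,|e_i+e_j|, \tag{6}$$

where $W$ is one of two probability densities on $\mathbb R^2$.

(a) $W(u,u')=K(u)K(u')$. The terms $i=j$ may be included, which gives LWAR.

(b) $W(u,u')=K\{(u+u')/2\}\,I(|u-u'|\le\lambda)/(2\lambda)$, with $\lambda\to0$ and $nh\lambda\to\infty$. These are close-pair weights as in [15].

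Let $\hat m_W(t_0)$ be the fitted intercept. Put $\mu_2=\int u^2K$, $\nu_0=\int K^2$, $\tau=\int g(x)g(-x)\,dx$ and $\xi=E\{G(-\varepsilon)-1/2\}^2$. The effect of unequal scales is described by the even, continuous function

$$\Lambda(a)=E\operatorname{sgn}(e^a\varepsilon+\varepsilon').$$

Pseudo-median zero means $\Lambda(0)=0$, whereas symmetry gives $\Lambda\equiv0$. For $(U,U')$ with density $W$, let

$$\Lambda_n=\Lambda\{\log\sigma(t_0+hU)-\log\sigma(t_0+hU')\}.$$

**Theorem 3.** *In model (1), suppose that near $t_0$ the function $m$ is twice continuously differentiable and $f$ and σ are continuous and positive. Suppose that $g$ is bounded and positive with pseudo-median zero. If $h$ is deterministic, $h\to0$ and $nh\to\infty$, then*

$$\hat m_W(t_0)-m(t_0)=\frac12\mu_2m''(t_0)h^2+\frac{\sigma(t_0)}{4\tau}E\Lambda_n+\frac{Z_n}{\sqrt{nh}}+o_p(\rho_n),$$

*where $\rho_n=h^2+(nh)^{-1/2}+E|\Lambda_n|$ and $Z_n\to N\big(0,\ \xi\nu_0\sigma^2(t_0)/\{\tau^2f(t_0)\}\big)$ in distribution.*

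If $h\asymp n^{-1/5}$ and $E|\Lambda_n|=o(n^{-2/5})$, it follows that

$$\sqrt{nh}\Big\{\hat m_W(t_0)-m(t_0)-\frac12\mu_2m''(t_0)h^2\Big\}\to N\Big(0,\frac{\xi\nu_0\sigma^2(t_0)}{\tau^2f(t_0)}\Big). \tag{7}$$

For symmetric errors $\xi=1/12$, and (7) is the limit law found in [7].

**Corollary 1.** *Fix $m$, $f$ and $g$ as in Theorem 3, and let $h\asymp n^{-1/5}$. Local linear LWAR satisfies (7) for every continuous positive σ if and only if Λ vanishes in a neighborhood of zero. Otherwise, for every positive sequence $\epsilon_n\to0$, there is a continuous positive σ for which its error is not $O_p(\epsilon_n)$.*

**Corollary 2.** *Suppose that the assumptions of Theorem 3 hold.*

*(i) Let $\Lambda(a)\sim ca^2$ as $a\to0$, with $c\ne0$. Let $m\equiv0$ and $\sigma(t)=\exp(|t-t_0|^\alpha)$. Then no bandwidth sequence allowed in Theorem 3 makes the error of local linear LWAR $o_p(n^{-2\alpha/(4\alpha+1)})$.*

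*(ii) Let (C3′) and (C4′) hold with $\alpha>1/5$. Then the estimator with weights (b), $h\asymp n^{-1/5}$ and $\lambda=\log n/(nh)$ satisfies (7).*

Table 1 collects the results for β = 2.

**Table 1.** Smoothness needed for the rate $n^{-2/5}$ without symmetry, and the exponent of $1/n$ below that threshold.

| Setting | Threshold for α | Exponent below the threshold |
|---|---|---|
| Model (1), local linear LWAR | at least $1$ | at most $2\alpha/(4\alpha+1)$ |
| Model (1), minimax | $1/6$ | $4\alpha/(4\alpha+1)$ |
| Model (3), $s=1$, minimax | $4/17$ | $12\alpha/(13\alpha+4)$ |
| Model (3), $s=0$, minimax | $2/7$ | $4\alpha/(3\alpha+2)$ |

## 3. Examples

Let $g_0$ be a smooth positive symmetric density with distribution function $G_0$, and put $\Gamma=2G_0-1$. Take $g=g_0+g_1$, where $g_1$ is odd, smooth and compactly supported, with $|g_1|\le g_0/2$. The $g_0\otimes g_0$ and $g_1\otimes g_1$ terms of Λ vanish by a change of sign, so

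$$\Lambda(a)=\int g_1(x)\{\Gamma(e^ax)+\Gamma(e^{-a}x)\}\,dx. \tag{8}$$

**Example 1.** Let $g_0$ be the $t(5)$ density. The functions $1$, $x$, Γ and $(x\,d/dx)^2\Gamma$ are linearly independent on $(0,\infty)$, as one sees by letting $x\to0$ and then $x\to\infty$. We can therefore choose $g_1$ on $(0,\infty)$ orthogonal to the first three functions but not to the fourth.

The mean, median and pseudo-median of $g$ are then all zero, while (8) gives $\Lambda(a)\sim ca^2$ with $c\ne0$. Local linear least squares has rate $n^{-2/5}$ for every continuous σ [6]. By Corollary 1, LWAR can converge arbitrarily slowly to the same target.

**Example 2.** Let $g_0$ be constant on $[-2,2]$. Let $g_1\ne0$ be supported in $[-1,1]$ with $\int xg_1=0$. Since Γ is linear on $[-2,2]$, (8) vanishes for $|a|\le\log2$. The condition in Corollary 1 is thus strictly weaker than symmetry.

## 4. Discussion

Symmetry has two roles in Walsh-average regression. It identifies the center, and it makes a pair of errors with different laws unbiased for that center. Centering at the pseudo-median restores only the first property. Theorems 1 and 2 measure the loss of the second.

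The rate-optimal estimators use the smoothness indices and $L$, and we make no claim about their finite-sample performance. Adaptation and multivariate covariates remain open. We also do not know whether a convex criterion can attain the rate of Theorem 1 when $\alpha<\alpha^*$.

## Appendix A. Proofs of theorems

Throughout, $n$ is large. In the proofs of Theorems 1 and 2, the positive constants $c$ and $C$ may depend on $\alpha,\beta,s,L,K,t_0$. They do not depend on the law in the class or on the small constant η used below. Splitting the sample into a fixed number of blocks changes only constants, so we also write $n$ for the block size.

For integrable functions $v,w$ and a density $g$, put

$$Q(v,w)=\iint\operatorname{sgn}(x+x')v(x)w(x')\,dx\,dx',\qquad H_g(x)=E\operatorname{sgn}(\varepsilon+\varepsilon'+2x).$$

Then $H_g'(x)=4(g*g)(-2x)$. Under (C4) or (C4′), this derivative is uniformly bounded above, and uniformly bounded below on compact sets. Polarization gives

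$$\big|Q(v,w)-\tfrac12Q(v,v)-\tfrac12Q(w,w)\big|=\tfrac12|Q(v-w,v-w)|\le\tfrac12\|v-w\|_1^2. \tag{A.1}$$

We use two standard facts.

- A U-statistic with kernel $k(X_1,X_2)$ has variance at most $4n^{-1}E\|E(k\mid X_1)\|^2+4n^{-2}E\|k\|^2$.
- Le Cam's bound [18]: suppose that a parameter equals $c_0$ under one law and $c_1$ under every law in the support of a prior. If the two resulting distributions of the sample are within $1/2$ in total variation, then every estimator has maximal mean squared error at least $(c_1-c_0)^2/16$.

We begin with two lemmas.

**Lemma 1.** *Let $0\le w\le C$ on $[-1,1]$, with $w\ge c$ on $[-1/2,1/2]$. Let $M_u(0)=0$ and $0\le M_u'\le C$, with $M_u'$ bounded away from zero on each compact set, uniformly in $u$. If $\|b\|\le C$ and $|R(u)|\le\rho$, then*

$$c'\|b\|-C'\rho\le\Big\|\int_{-1}^1w(u)z(u)M_u\{b^Tz(u)+R(u)\}\,du\Big\|\le C'(\|b\|+\rho),$$

*where $c'$ and $C'$ depend only on $p$ and the stated bounds.*

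**Proof.** Removing $R$ changes the integral by $O(\rho)$. When $R=0$ the upper bound is immediate, and the inner product of the integral with $b$ is at least $c\int_{-1/2}^{1/2}(b^Tz)^2du\ge c'\|b\|^2$. □

**Lemma 2.** *Let $\Theta\subset[-C_0,C_0]^D$ be a box centered at zero, let $\theta^*\in\Theta$, and put $d=d(\theta)=\|\theta-\theta^*\|$. Let $n^{-1}\le r\le1$, $\rho\ge0$ and $\gamma>0$. Suppose that a random function $\Psi_n$ and a nonrandom function Ψ, with values in $\mathbb R^D$, satisfy on Θ*

$$d/C_0-\rho\le\|\Psi(\theta)\|\le C_0d+\rho,\qquad E\|\Psi_n(\theta)-\Psi(\theta)\|^2\le C_0(r+n^{-\gamma}d)^2 .$$

*Let $\tilde\Psi$ be the coordinatewise median of $2B-1$ independent copies of $\Psi_n$, where $2B\ge\max\{D+3,(D+2)/\gamma\}$. Then a minimizer $\hat\theta$ of $\|\tilde\Psi\|$ over $\Theta\cap r\mathbb Z^D$ satisfies $E\,d(\hat\theta)^2\le C(r+\rho)^2$, with $C$ depending only on $C_0$, $D$ and $B$.*

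**Proof.** If a median deviates by a given amount, then at least $B$ copies do. Chebyshev's inequality gives

$$P\{\|\tilde\Psi(\theta)-\Psi(\theta)\|>x\}\le C\{(r+n^{-\gamma}d)/x\}^{2B}.$$

Choose a grid point $\theta^\circ$ with $d(\theta^\circ)\le\sqrt D\,r$. Let $x\ge C_1(r+\rho)$, with $C_1$ large. Suppose that $\|\tilde\Psi-\Psi\|\le x/(4C_0)$ at $\theta^\circ$, and that $\|\tilde\Psi-\Psi\|\le d/(4C_0)$ at every grid point with $d>x$. Every such point then has

$$\|\tilde\Psi(\theta)\|\ge\frac{3x}{4C_0}-\rho>\frac{x}{4C_0}+C_0\sqrt D\,r+\rho\ge\|\tilde\Psi(\theta^\circ)\|,$$

so $d(\hat\theta)\le x$. A union bound over the $O(r^{-D})$ grid points yields

$$P\{d(\hat\theta)>x\}\le C(r/x)^{2B-D}+Cr^{-D}n^{-2B\gamma}\le C(r/x)^3+Cr^2 .$$

Multiply by $2x$ and integrate up to the diameter of Θ. □

**Proof of Theorem 1.**

*Upper bound.* The class grows as α decreases, and $r_n$ is the same for all $\alpha\ge\alpha^*$. We may therefore assume that $\alpha\le\alpha^*$. Then $\alpha<\min(1/3,\beta)$, $\kappa\ge2+1/\beta$ and $n^2r^{2+1/\beta+\kappa}=1$. By (5), $2^J\delta_J\asymp r^\kappa$ and $\delta_0\asymp2^{J/2}r^\kappa$. Hence

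$$nhr^2\ge1,\qquad n^2r^2h\,2^J\delta_J\asymp1,\qquad \delta_0\le Chr^{3/2}, \tag{A.2}$$

$$\sum_{l=0}^J2^l\delta_l^{2\alpha}=r\sum_{l=0}^J2^{-(1-3\alpha)(J-l)}\le Cr. \tag{A.3}$$

Let $\Theta=\{\theta:|\theta_k|\le Lh^k,\ k\le p\}$ and $\theta_k^*=m^{(k)}(t_0)h^k/k!$, so that $\theta^*\in\Theta$. Fix $\theta\in\Theta$ and put $\Delta(t)=m(t)-\theta^Tz\{(t-t_0)/h\}$. This function is Hölder of order $\min(\beta,1)$, uniformly in θ.

Given $T=t$, the residual has distribution function $F_t=G_t(\cdot-\Delta(t))$. Call its characteristic function $\phi_t$. By (C3) and (C4),

$$\|F_t-F_{t'}\|_2\le L|t-t'|^\alpha+\|g_t\|_2|\Delta(t)-\Delta(t')|\le C|t-t'|^\alpha .$$

We first compute the mean of (4). Put $Q_l(t,t')=E\{S_l(e_1+e_2)\mid t_1=t,\ t_2=t'\}$. The Fourier transform of $F_t-F_{t'}$ has modulus $|\phi_t-\phi_{t'}|/|\omega|$. Polarization and Plancherel's identity give

$$\big|Q_l(t,t')-\tfrac12Q_l(t,t)-\tfrac12Q_l(t',t')\big|\le\frac1\pi\int_{I_l}\frac{|\phi_t-\phi_{t'}|^2}{\omega}\,d\omega\le C2^l|t-t'|^{2\alpha}. \tag{A.4}$$

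For $l=0$, one first integrates over $(\epsilon,1]$ and then lets $\epsilon\to0$ by bounded convergence. Bounded convergence and (C4) also give

$$\Big|\sum_{l=0}^JQ_l(t,t)-H_{g_t}\{\Delta(t)\}\Big|\le\frac2\pi\int_{2^J}^\infty\frac{|\phi_t|^2}{\omega}\,d\omega\le C2^{-J(2s+1)}\le Cr. \tag{A.5}$$

With $u=(t-t_0)/h$ and $u'=(t'-t_0)/h$, define the vector measure

$$\Pi_l(dt,dt')=\frac{K(u)K(u')}{h}\,\frac{z(u)+z(u')}2\,\frac{I(|t-t'|\le\delta_l)}{2\delta_l}\,f(t)f(t')\,dt\,dt' .$$

Then $E\Psi_n(\theta)=\sum_l\int Q_l\,d\Pi_l$. Each $\Pi_l$ is symmetric and has total variation at most $C$. Since $K$ and $f$ are Lipschitz, its marginal is within $C\delta_l/h$ in total variation of $h^{-1}K^2(u)z(u)f^2(t)\,dt$.

Apply (A.4), then replace the marginals, and then apply (A.5). By (A.2) and (A.3), each step costs $O(r)$ in total. Thus $E\Psi_n(\theta)=\Psi(\theta)+O(r)$, where

$$\Psi(\theta)=\int K^2(u)z(u)f^2(t)H_{g_t}\{\Delta(t)\}\,du,\qquad t=t_0+hu .$$

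Since $\Delta(t)=(\theta^*-\theta)^Tz(u)+O(r)$ for $|u|\le1$, Lemma 1 gives

$$c\|\theta-\theta^*\|-Cr\le\|\Psi(\theta)\|\le C\|\theta-\theta^*\|+Cr .$$

Next we bound the variance. For $l\ge1$, Plancherel's identity gives $\|S_l\|_2^2=(4/\pi)2^{-l}$. As $S_0$ and $g_t$ are bounded, $E\{S_l^2(x+e_2)\mid t_2\}\le C2^{-l}$ for all $x$ and all $l\ge0$. Let $k_l$ be the part of the kernel of (4) that involves $S_l$. Then

$$E\|E(k_l\mid t_1,y_1)\|^2\le\frac{C}{h2^l},\qquad E\|k_l\|^2\le\frac{C}{h2^l\delta_l}=\frac{C\,2^{-(J-l)/2}}{h2^J\delta_J}.$$

The square roots of these bounds form geometric series in $l$. By (A.2),

$$E\|\Psi_n(\theta)-E\Psi_n(\theta)\|^2\le\frac C{nh}+\frac{C}{n^2h2^J\delta_J}\le Cr^2 .$$

Lemma 2, with $D=p+1$, $\gamma=1$ and $B=p+2$, gives $E\|\hat\theta-\theta^*\|^2\le Cr^2$. Since $r/h^k=r^{1-k/\beta}$, the upper bound follows.

*Lower bound.* Let $T$ be uniform. Let $g_0$ be a smooth positive symmetric density that is constant on $[-2,2]$ and proportional to $e^{-|x|}$ for large $|x|$. The null law has $m\equiv0$ and $g_t\equiv g_0$.

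Choose a smooth $\chi\ge0$, supported in $[-1,1]$, with $\chi(u)=e^u$ near zero. For a small constant $\eta>0$, all alternatives will have

$$m(t)=\eta r\,\chi^2\{(t-t_0)/h\}.$$

This function satisfies (C1), and $m^{(k)}(t_0)=2^k\eta\,r^{1-k/\beta}$.

If $r=n^{-\beta/(2\beta+1)}$, keep $g_t\equiv g_0$. Since $g_0$ has finite Fisher information, the squared Hellinger distance between the two samples is at most $Cn\int m^2\le C\eta^2$. Le Cam's bound gives the classical rate, as in [16].

Now let $\alpha<\alpha^*$, and put $N=2^J$ and $\delta=\delta_J$. By (5) and (A.2),

$$\sqrt{r/N}=\delta^\alpha,\qquad \sqrt{rN}\le CN^{-s},\qquad \delta\le h,\qquad n^2r^2hN\delta\le C. \tag{A.6}$$

Take a smooth φ with compact support in $(0,1)$, such that $\int\varphi=0$ and $\int\varphi'^2=1/4$. For $1\le j\le2N$, let

$$\Phi_j(x)=\varphi(2Nx-j+1)-\varphi'(-2Nx-j+1).$$

These functions integrate to zero. They are supported in the disjoint symmetric sets $\{j-1<2N|x|<j\}$. Hence $Q(\Phi_i',\Phi_j')=0$ for $i\ne j$, while

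$$Q(\Phi_j',\Phi_j')=-2\int\Phi_j(-x)\Phi_j'(x)\,dx=4\int\varphi'^2=1 .$$

Let $\xi_{jl}$ be independent uniform signs, and define

$$\lambda_j(t)=\xi_{jl}\sin\{\pi(t/\delta+j/2)\}\quad\text{when }\lfloor t/\delta+j/2\rfloor=l .$$

Each $\lambda_j$ has Lipschitz constant $\pi/\delta$. Since $\lambda_j^2+\lambda_{j+1}^2=1$, we have $\sum_j\lambda_j^2\equiv N$.

Put $A(t)=[H_{g_0}\{m(t)\}]^{1/2}$. The function $H_{g_0}(x)/x$ is smooth and positive, so $A\le C\sqrt{\eta r}$ and $|A'|\le C\sqrt{\eta r}/h$. The alternative error densities are

$$g_t(x)=g_0\{x+m(t)\}+V_t'(x),\qquad V_t(x)=\frac{A(t)}{\sqrt N}\sum_{j=1}^{2N}\lambda_j(t)\Phi_j(x).$$

We check that these laws belong to $\mathcal P$ for every choice of signs. By (A.6), the $i$th derivative of $V_t'$ is bounded by $C_i\sqrt\eta\,N^{i-s}$ and supported in $[-1,1]$. For small η, it follows that $g_t$ is a density satisfying the pointwise bounds in (C4). Interpolation between integer orders gives the Sobolev bound. Next,

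$$\|G_t-G_{t'}\|_2\le C\eta h^\beta\min(1,|t-t'|/h)+C\sqrt\eta\,\delta^\alpha\min(1,|t-t'|/\delta)\le C\sqrt\eta\,|t-t'|^\alpha,$$

which is (C3).

To find the pseudo-median, expand $Q(g_t,g_t)$. The cross term vanishes, because $g_0$ is constant on $[-2,2]$ and so

$$Q\big(V_t',\,g_0(\cdot+m(t))\big)=-2\int V_t(x)\,g_0\{x-m(t)\}\,dx=0 .$$

Therefore $Q(g_t,g_t)=-H_{g_0}\{m(t)\}+A^2(t)=0$. Each $g_t$ has pseudo-median exactly zero.

It remains to compare the mixture with the null, which we do by the usual chi-square method [2,18]. The joint density of $(T,Y)$ is

$$g_0(y)+V_t'\{y-m(t)\}=g_0(y)+\sum_{j,l}\xi_{jl}\psi_{jl}(t,y).$$

The $\psi_{jl}$ are nonrandom, integrate to zero and have disjoint supports. Each is bounded by $C\sqrt{\eta rN}$ and supported in a set of area at most $\delta/N$. At most $CNh/\delta$ of them are nonzero.

Thus $\gamma_{jl}=\iint\psi_{jl}^2/g_0\le C\eta r\delta$. Let $\xi'$ be an independent copy of the signs. The chi-square divergence of the mixture from the null equals

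$$E\Big(1+\sum\xi_{jl}\xi_{jl}'\gamma_{jl}\Big)^n-1\le\exp\Big(\frac{n^2}2\sum\gamma_{jl}^2\Big)-1\le\exp(C\eta^2n^2r^2hN\delta)-1 .$$

By (A.6) this is small for small η. Le Cam's bound completes the proof. □

**Proof of Theorem 2.**

*Upper bound.* We may assume that $\alpha\le\beta/(4\beta+4)$, so that $2\alpha\le\min(\beta,1)$. Put

$$r=n^{-4\alpha/(4\alpha+1)},\qquad h=r^{1/\beta},\qquad \delta=r^{1/(2\alpha)}.$$

Then $nhr^2\ge1$, $n^2\delta r^2=1$ and $\delta\le h$.

The function $m$ is the conditional quantile at the unknown level $v^*=G(0)$. Pseudo-median zero implies $v^{*2}\le1/2$ and $(1-v^*)^2\le1/2$, so $v^*\in[1/4,3/4]$. For $v$ in this interval, put $q_v=G^{-1}(v)$. By (C4′), $|q_v|\le C$ and $|q_v|\asymp|v-v^*|$. Fix a compact interval $I_*\subset(0,1)$ with $t_0$ in its interior.

*Step 1: estimation at a given level.* Fix $v$ and $t\in I_*$, and now let $u_i=(t_i-t)/h$. Consider the score

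$$(nh)^{-1}\sum_iK(u_i)z(u_i)\big[I\{y_i\le\theta^Tz(u_i)\}-v\big]$$

on a large fixed box. Its variance is at most $C/(nh)\le Cr^2$.

Let $\theta^*$ be the vector of scaled Taylor coefficients of $m$ at $t$, with $q_v\sigma(t)$ added to the intercept. The mean of the score has the form in Lemma 1, with $b=\theta-\theta^*$,

$$M_u(x)=G\{q_v+x/\sigma(t+hu)\}-G(q_v),\qquad |R(u)|\le C(r+|q_v|h^\alpha).$$

Lemma 2 gives an estimator $\hat m_v(t)$ such that

$$E\{\hat m_v(t)-m(t)-q_v\sigma(t)\}^2\le C(r+|q_v|h^\alpha)^2. \tag{A.7}$$

*Step 2: estimation of the level.* On a sample independent of $\hat m_v$, form

$$\Xi_n(v)=\binom n2^{-1}\sum_{i<j}\frac{I(t_i,t_j\in I_*,\ |t_i-t_j|\le\delta)}{2\delta}\operatorname{sgn}\Big\{y_i+y_j-2\hat m_v\Big(\frac{t_i+t_j}2\Big)\Big\}.$$

Given $\hat m_v$, its variance is at most $C/n+C/(n^2\delta)\le Cr^2$.

For a contributing pair at $t,t'$, with midpoint $\bar t$, the expected sign is

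$$E\operatorname{sgn}\{\sigma(t)\varepsilon+\sigma(t')\varepsilon'+x\},\qquad x=m(t)+m(t')-2\hat m_v(\bar t).$$

This is a Lipschitz function of $x$. Replacing $x$ by $-q_v\{\sigma(t)+\sigma(t')\}$ changes it by at most

$$C|\hat m_v(\bar t)-m(\bar t)-q_v\sigma(\bar t)|+C\delta^{\min(\beta,1)}+C|q_v|\delta^\alpha .$$

After the replacement it equals $Q$ evaluated at the densities of $\sigma(t)(\varepsilon-q_v)$ and $\sigma(t')(\varepsilon-q_v)$. By (C4′), these densities are within $C|\sigma(t)-\sigma(t')|$ in $L_1$. By (A.1), the value is therefore $H_g(-q_v)+O(\delta^{2\alpha})$.

Minkowski's inequality and (A.7) now give

$$E\{\Xi_n(v)-c_nH_g(-q_v)\}^2\le C(r+h^\alpha|v-v^*|)^2,$$

where $c_n\asymp1$ is the expected pair weight. Moreover $|H_g(-q_v)|\asymp|v-v^*|$, and $h^\alpha=n^{-\gamma}$ for some $\gamma>0$. Apply Lemma 2 to the parameter $v-1/2$, using independent copies of both samples. It gives $\hat v$ with $E(\hat v-v^*)^2\le Cr^2$.

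*Step 3: the final estimator.* Compute $\hat m_{\hat v}(t_0)$ on a further independent sample. By (A.7), its mean squared error is at most $C(r^2+Eq_{\hat v}^2)\le Cr^2$.

*Lower bound.* The two laws used for the classical rate in Theorem 1 belong to $\mathcal P'$. It remains to treat $\alpha<\beta/(4\beta+4)$, so that $\alpha<1/4$. Let $T$ be uniform, and let $g$ be the density of Example 1. Put $\delta=n^{-2/(4\alpha+1)}$ and $a=\eta\delta^\alpha$. Then $n\delta\to0$ and $n^2\delta a^4=\eta^4$.

Place independent uniform phases in $\mathbb R/\mathbb Z$ at the points of $\delta\mathbb Z$. Interpolate between consecutive phases along the shorter arc at constant speed. Call the result $\zeta(t)$, and let $Z(t)=\cos2\pi\zeta(t)$. This process has three properties.

- By rotation invariance, its marginal law does not depend on $t$.
- It is bounded by 1 and has Lipschitz constant $\pi/\delta$.
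- Its restrictions to intervals at mutual distance at least $2\delta$ are independent.

Under the alternative, take $m\equiv0$, $\sigma=e^{aZ}$ and error density $g$. These laws belong to $\mathcal P'$.

Let $\bar g$ be the marginal density of $e^{aZ(t)}\varepsilon$, and let $\bar m$ be its pseudo-median. For independent copies $Z,Z'$ of $Z(t)$,

$$|H_{\bar g}(0)|=|E\Lambda\{a(Z-Z')\}|\asymp a^2 .$$

Hence $|\bar m|\asymp a^2=\eta^2n^{-4\alpha/(4\alpha+1)}$. Under the null, take $m\equiv\bar m$, $\sigma\equiv1$ and error density $\bar g(\cdot+\bar m)$. This law also belongs to $\mathcal P'$ when $L$ is large.

As in [15], we condition on the design and group nearby points. Divide the ordered design points into clusters by cutting at every gap of length at least $2\delta$. Different clusters are independent under both the null and the mixture.

For a cluster of size $k$, the likelihood ratio is $E_Z\prod_i(1+X_i)$, where

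$$X_i=\frac{g\{y_i/\sigma(t_i)\}}{\sigma(t_i)\,\bar g(y_i)}-1 .$$

Since $xg'(x)/g(x)$ is bounded, $|X_i|\le Ca$. For fixed $Z$, the $X_i$ are independent and centered under the null. The terms $E_Z\prod_{i\in S}X_i$, indexed by the subsets $S$ of the cluster, are therefore orthogonal. Those with $|S|=1$ vanish by the definition of $\bar g$. The chi-square divergence for the cluster is thus at most

$$\sum_{l\ge2}\binom kl(Ca)^{2l}\le\binom k2(Ca)^4e^{k(Ca)^2}.$$

The squared Hellinger distance is bounded both by this divergence and by 2. Treating the cases $k(Ca)^2\le1$ and $k(Ca)^2>1$ separately, we see that it is at most $C'\binom k2a^4$.

Any $l$ given uniform spacings have joint density at most $n^l$. They are therefore all below $2\delta$ with probability at most $(2n\delta)^l$. The expected number of pairs that share a cluster is at most $n\sum_{l\ge1}(2n\delta)^l\le4n^2\delta$.

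Sum over the clusters and average over the design. The squared Hellinger distance between the two distributions of the sample is at most $Cn^2\delta a^4=C\eta^4$. Le Cam's bound applies for small η. □

**Proof of Theorem 3.** Write $f_0=f(t_0)$ and $\sigma_0=\sigma(t_0)$. Shift θ so that $\theta=0$ is the tangent line of $m$ at $t_0$. Let $L_n$ be (6) divided by $n(n-1)h^2$. Its negative gradient is

$$D_n(\theta)=\binom n2^{-1}h^{-2}\sum_{i<j}W(u_i,u_j)\frac{z_i+z_j}2\operatorname{sgn}(e_i+e_j).$$

In case (a) the diagonal terms add $O_p\{(nh)^{-1}\}=o_p(\rho_n)$, uniformly in θ, so we omit them. Note that $\rho_n\to0$.

Since $g\in L_2$, the density of $\sigma_1\varepsilon+\sigma_2\varepsilon'$ at $x$ is jointly continuous in $(\sigma_1,\sigma_2,x)$. At $(\sigma_0,\sigma_0,0)$ it equals $\tau/\sigma_0$. Put $\bar z=(1,(U+U')/2)^T$. Uniformly for $\|\theta\|\le C\rho_n$,

$$ED_n(\theta)=f_0^2\,E\Big[\bar z\Big\{\Lambda_n+\frac{\tau}{\sigma_0}m''(t_0)h^2(U^2+U'^2)\Big\}\Big]-\mathbf A\theta+o(\rho_n). \tag{A.8}$$

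Here $\mathbf A=(4\tau f_0^2/\sigma_0)\operatorname{diag}(1,c_W)$, with $c_W=\mu_2/2$ in case (a) and $c_W=\mu_2$ in case (b).

The marginals of $W$ are bounded and converge uniformly to $K$, and $\|W\|_\infty=o(nh)$. The sign of $e_i+e_j$ at θ differs from its sign at zero with conditional probability $O(\rho_n)$. Hence the variance of $D_n(\theta)-D_n(0)$ is at most

$$C\rho_n\{(nh)^{-1}+\|W\|_\infty(nh)^{-2}\}=o(\rho_n^2).$$

The same bound without the factor $\rho_n$, together with (A.8), gives $D_n(0)=O_p(\rho_n)$. Integrating along a segment, we obtain for each fixed $b$

$$\rho_n^{-2}\{L_n(\rho_nb)-L_n(0)\}=-b^TD_n(0)/\rho_n+\tfrac12b^T\mathbf Ab+o_p(1).$$

We now use the basic corollary of [8]. If convex random functions have such a pointwise expansion, with a tight linear coefficient and a fixed positive definite quadratic part, then their minimizers are within $o_p(1)$ of the minimizer of the quadratic. Thus $\hat\theta=\mathbf A^{-1}D_n(0)+o_p(\rho_n)$.

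The degenerate part of $D_n(0)$ has variance $o\{(nh)^{-1}\}$. Also $G\{-(\sigma_1y+x)/\sigma_2\}\to G(-y)$ uniformly in $y$ as $(\sigma_1,\sigma_2,x)\to(\sigma_0,\sigma_0,0)$. The first coordinate of $D_n(0)-ED_n(0)$ is therefore

$$\frac{2f_0}{nh}\sum_iK(u_i)\{1-2G(-\varepsilon_i)\}+o_p\{(nh)^{-1/2}\}.$$

The summands are bounded, and they are centered because $\Lambda(0)=0$. By Lindeberg's theorem, $\sqrt{nh}$ times this expression converges to $N(0,16\xi\nu_0f_0^3)$. Combining this with (A.8) proves the theorem. □

**Proof of Corollary 1.** If Λ vanishes near zero, then $\Lambda_n=0$ for large $n$, and (7) follows.

Otherwise choose $a_k\to0$ with $\Lambda(a_k)\ne0$. Choose sample sizes $n_k$, with bandwidths $h_k$, increasing so fast that $2h_{k+1}<h_k$ and

$$\epsilon_{n_k}+n_k^{-2/5}+h_{k+1}/h_k=o(|\Lambda(a_k)|).$$

Set $\log\sigma(t_0+x)=0$ for $x\le0$, and $\log\sigma(t_0+x)=a_k$ for $x\in[2h_{k+1},h_k]$. Interpolate linearly in the gaps and extend by a constant beyond $h_1$. This σ is continuous.

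The variables $U$ and $U'$ have opposite signs with probability 1/2. Along $n_k$ we therefore have $E\Lambda_n\sim\Lambda(a_k)/2$ and $\rho_n\sim|\Lambda(a_k)|/2$. By Theorem 3, the error is $\{\sigma_0/(8\tau)+o_p(1)\}\Lambda(a_k)$. It is neither $O_p(\epsilon_n)$ nor $O_p(n^{-2/5})$. □

**Proof of Corollary 2.** In (i), $E\Lambda_n\sim2c\operatorname{var}(|U|^\alpha)h^{2\alpha}$ and $E|\Lambda_n|\sim|E\Lambda_n|$. Hence

$$\rho_n\asymp h^{2\alpha}+(nh)^{-1/2}\ge n^{-2\alpha/(4\alpha+1)}.$$

By Theorem 3, the error divided by $\rho_n$ converges along a subsequence to a normal law, possibly degenerate, whose mean and variance are not both zero. This proves (i).

In (ii), (A.1) and (C4′) give $|\Lambda(a)|\le Ca^2$. Thus $E|\Lambda_n|\le C(\log n/n)^{2\alpha}=o(n^{-2/5})$, and (7) follows. □
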